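\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}
\tcbset{colback=white,colframe=black,boxrule=0.4pt,arc=0pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Sybil-Proof Rewards and the Accuracy Limit of Open PoS Governance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sybil-Proof Rewards in Open PoS Governance}
\institute{}
\maketitle

\begin{abstract}
We ask how accurate a decision a fixed reward budget can secure when anyone
may become a representative. We use the model of Beccuti and Schneider:
representatives are identical, effort has linear cost, and it determines both
signal precision and voting weight. Let $R$ be the ratio of budget to unit
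cost. We give a Sybil-proof rule under which sincere voting is a best response
after every effort profile. Our guarantees assume that votes are sincere.
For every committee size and budget, the rule has a symmetric mixed equilibrium
that acquires at least as much information, in Blackwell's sense, as any
symmetric equilibrium of any rule with nonnegative payments. For a neutral
prior, $R\le1/2$, and log-odds vote counting, even its worst equilibrium, over
all committee sizes, matches the large-committee limit of this benchmark
exactly. Under weighted majority it does so asymptotically. The success
probability is $1/2+\kappa R+O(R^3)$ for a neutral prior, with
$\kappa\approx0.53$, and the error is $(1+o(1))\min\{\mu,1-\mu\}e^{-2R}$ for
every prior $\mu$ as $R\to\infty$. At a neutral prior, a small bonus makes the
voting incentives strict.
\end{abstract}

\section{Introduction}\label{sec:intro}

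A blockchain that pays representatives to make its decisions cannot choose who
takes the job. Anyone may register, one person may register many times, and
nobody can check afterwards whether a vote was right. The protocol sees
delegated weights and ballots, and it has a limited sum to pay out. How accurate
a decision can that sum secure?

Beccuti and Schneider~\cite{BS}, building on Birmpas et al.~\cite{BLMP}, study
this question for Cardano's delegated representatives (DReps). A DRep who pays
$ax$ receives a signal that is correct with probability $1/2+x$, and she
attracts voting weight in proportion to $x$. Rewards come from a budget $B$.
Their rule pays the winning side if it contains a majority of the DReps. They
identify two obstacles. First, a large holder can create a majority of heads by
dividing her weight among identities. Second, if all DReps exert the same
effort, no rule keeps an advantage over the prior as the committee grows. They
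do not determine the best rule.

We keep their model, allow DReps to randomize their effort, and write $R=B/a$.
At a neutral prior and $R\le1/2$, a designer who could appoint one expert would
reach success probability $1/2+R$~\cite{BLMP}. An anonymous rule cannot say who
should specialize, so it must be prepared for an equilibrium in which everyone
uses the same effort distribution. We first find the best such equilibrium.

\begin{tcolorbox}
\textbf{Result 1. The limit of symmetric equilibria.}

For each committee size and budget, one explicit effort distribution is at
least as informative as every symmetric equilibrium of every rule with
nonnegative payments. In the large-committee limit, the error in these
equilibria is at least $\min\{\mu,1-\mu\}e^{-2R}$ under prior $\mu$. For
$\mu=1/2$ and $R\le1/2$, it is at least an explicit function
$\cE(R)=1/2-\kappa R+O(R^3)$, where $\kappa\approx0.53$.

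\smallskip
\textit{Theorem~\ref{thm:limit}.}
\end{tcolorbox}

This limit leaves an advantage that does not vanish. Randomization lets a few
DReps learn a great deal, where equal efforts make everyone learn very little.
We attain the limit with the leader sharing rule (LSR), which pays the DReps of
largest weight.

\begin{tcolorbox}
\textbf{Result 2. Sincere voting without trusted identities.}

LSR uses only weights and votes, and it is Sybil-proof. For every prior, it
makes sincere voting a best response after every effort profile and supports
the effort distribution of Result~1. At a neutral prior, adding a Sybil-proof
agreement bonus makes sincerity strictly optimal for every DRep with positive
effort, provided there are at least two of them.

\smallskip
\textit{Propositions~\ref{prop:voting}, \ref{prop:symmetric},
and~\ref{prop:strict}.}
\end{tcolorbox}

The effort game under LSR can have a continuum of asymmetric equilibria, and
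the designer cannot choose among them. Our main result bounds the error in all
of them.

\begin{tcolorbox}
\textbf{Result 3. Accuracy in every effort equilibrium.}

Take any committee size and any pure or mixed equilibrium of LSR with sincere
voting. For $\mu=1/2$ and $R\le1/2$, the error is at most $\cE(R)$ if votes are
counted with log-odds weights, and at most $\cE(R)+4R^3$ under weighted
majority.

For $\mu=1/2$ and every $R$, following a heaviest DRep gives error at most
$(e/4)e^{-2R}$. For every $\mu$, weighted majority gives error at most
$(1+o(1))\min\{\mu,1-\mu\}e^{-2R}$ as $R\to\infty$.

\smallskip
\textit{Theorems~\ref{thm:all} and~\ref{thm:large};
Corollary~\ref{cor:design}.}
\end{tcolorbox}

Thus a small budget in an open system buys about $53\%$ of the advantage that
an appointed expert would provide, and a large budget makes the error
exponentially small. Sybil-proofness costs nothing to leading order in either
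case. The guarantees cover all equilibrium effort choices but take sincere
voting as given. As in~\cite{BS}, the voting stage also has uninformative
equilibria.

\paragraph{Roadmap.}
Section~\ref{sec:model} sets out the model and the limit of symmetric
equilibria. Section~\ref{sec:lsr} defines LSR and analyzes its equilibria.
Section~\ref{sec:conclusion} discusses what remains open. All proofs are in
Appendix~\ref{app:proofs}.

\subsection{Related Literature}

The closest earlier rule is Threshold$(k)$ of~\cite{BLMP}, which pays $B/k$ to
each DRep of weight at least $1/k$. Its pure equilibria have exactly $k$ active
DReps, so it already avoids vanishing accuracy when DReps coordinate on who
participates. For $k\ge2$, however, a DRep of weight $2/k$ doubles her payment
by splitting, and the analysis of the rule concerns pure equilibria with
nonstrategic votes. At a neutral prior, those equilibria have an advantage of
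at most $R/2$, by the binomial estimate in~\cite[proof of Theorem~2]{BS}. For
small budgets this is below what LSR secures in its worst sincere equilibrium.
Mixed information acquisition by unpaid jurors who care about the verdict is
studied in~\cite{Muk,KS}.

Our effort game is an all-pay auction. We use the classification of its
equilibria by Baye, Kovenock, and de Vries~\cite{BKV}. Bid caps are studied
in~\cite{CG}. The proof of Result~1 applies the feasibility inequality of
Border~\cite{Bor} in its majorization form~\cite{KMS}. That more unequal prizes
spread out effort is known from~\cite{FNS}, and the constant-factor part of
Result~3 is in the spirit of the bounds on maximum effort in~\cite{CHS}. These
tools do not rank the asymmetric equilibria by the information they produce.
That comparison, Lemma~\ref{lem:comparison}, is our main technical step.

Proportional rewards are characterized in~\cite{CPR} by robustness to both
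splitting and merging. The link between Sybil-proofness and winner-take-all
allocation appears in~\cite{PMSM}, and~\cite{BVBL} shows how splitting defeats
concave voting weights. Our voting incentives are weighted forms of output
agreement. Waggoner and Chen~\cite{WC} analyze that method and explain why
uninformative equilibria persist when reports cannot be verified.

\section{Model}\label{sec:model}

A proposal is good with probability $\mu\in(0,1)$ and bad otherwise. There are
$N\ge2$ DReps. They simultaneously choose efforts $x_i\in[0,1/2]$ at cost
$ax_i$. The weights
\[
w_i=\frac{x_i}{\sum_jx_j}
\]
are then published, with all weights zero if all efforts are zero. DRep $i$
privately receives a binary signal that matches the state with probability
$1/2+x_i$. Signals are independent given the state and the efforts. Finally, the
DReps simultaneously vote to accept or reject. A vote is \emph{sincere} if it
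accepts exactly when the voter's posterior probability of the good state
exceeds $1/2$.

\subsection{Payoffs and Accuracy}

DRep $i$ maximizes her expected payment $f_i$ less her effort cost. We measure
payoffs in units of $a$, so the budget is $R=B/a>0$ and effort $x$ costs $x$.

The \emph{error} is the probability of rejecting a good proposal or accepting a
bad one. We consider three ways to count votes.
\begin{enumerate}
\item \emph{Weighted majority}, with error $\err^W$, is the method of~\cite{BS}.
It uses the weights $w_i$ and breaks ties by a fair coin.
\item The \emph{leader tally}, with error $\err^L$, copies the vote of a DRep
drawn uniformly from those of largest weight.
\item The \emph{log-odds tally}, with error $\err^*$, takes a majority with
weights $\artanh(2x_i)$. A DRep with $x_i=1/2$ is followed. We use this tally
for $\mu=1/2$, where it is the optimal use of the signals.
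\end{enumerate}
The first two need only the published weights. The third needs the efforts
themselves.

\subsection{Designer's Problem and Incentive Properties}

\begin{definition}[Incentive properties]
\begin{enumerate}
\item A rule is \emph{feasible} if it always has $f_i\ge0$ and $\sum_if_i\le B$.
It may depend on efforts, votes, names, and the model's parameters.
\item Consider a rule defined on the weights and votes of any finite list of
identities. It is \emph{Sybil-proof} if, for every division of a DRep's weight
among identities and every assignment of votes to them, she can do at least as
well with one identity and a lottery over its vote. The same lottery must work
whatever the other identities vote.
\item \emph{Sincere-voting incentive compatibility (SVIC)} holds at an effort
profile if each DRep's sincere vote is a best response to sincere voting by the
others. It is \emph{strict} for a DRep if her best response is unique whenever
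her posterior differs from $1/2$.
\end{enumerate}
\end{definition}

Splitting divides weight and does not duplicate it. This is the attack
described in~\cite[Appendix~C]{BS}.

\begin{definition}[Equilibrium]
An equilibrium consists of independent, possibly random, effort choices and of
voting strategies, with best responses at both stages. It is \emph{symmetric}
if the efforts are identically distributed. It is \emph{sincere} if voting is
sincere after every effort profile.
\end{definition}

Under a feasible rule, zero effort guarantees a nonnegative payoff. Every
equilibrium therefore satisfies
\begin{equation}\label{eq:pc}
\E[f_i/a\mid x_i]\ge x_i\quad\text{almost surely}.
\end{equation}
In particular, $x_i\le R$ almost surely and $\sum_i\E x_i\le R$.

We now define the benchmark. Let $p^*=0$ if $R\le1/2$, and let $p^*=1$ if
$R\ge N/2$. Otherwise, let $p^*$ be the unique root in $(0,1)$ of
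$Np/2=R(1-(1-p)^N)$. For $U$ uniform on $[0,1]$, let $F^*$ be the distribution of
\begin{equation}\label{eq:star}
x^*(U)=
\begin{cases}
RU^{N-1},&U<1-p^*,\\
1/2,&U\ge1-p^*\text{ and }p^*>0.
\end{cases}
\end{equation}
For $\tau>0$, put
\[
\rho_\tau(x)=\sqrt{1-4x^2}\,\cos\bigl(\tau\artanh(2x)\bigr),
\qquad \rho_\tau(1/2)=0.
\]
For $R\le1/2$, define
\begin{equation}\label{eq:E}
\cE(R)=\frac1\pi\int_0^\infty
\exp\left(-\int_0^R\frac{1-\rho_\tau(x)}{x}\,dx\right)\frac{d\tau}{1+\tau^2}.
\end{equation}
Finally, with $\operatorname{Cin}(t)=\int_0^t(1-\cos v)\,dv/v$, let
\[
\kappa=\frac2\pi\int_0^\infty\frac{1-e^{-\operatorname{Cin}(t)}}{t^2}\,dt
\approx0.53 .
\]

\begin{theorem}[The limit of symmetric equilibria]\label{thm:limit}
Consider symmetric equilibria of feasible rules, with arbitrary voting
strategies and an arbitrary tally.
\begin{enumerate}
\item For every $N$, $R$, and $\mu$, and every finite decision problem about the
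state, an observer of all efforts and signals does at least as well when
efforts are drawn independently from $F^*$ as in any such equilibrium.
\item If $N\ge2R$, the error is at least $\min\{\mu,1-\mu\}(1-2R/N)^N$.
\item Let $\mu=1/2$ and $R\le1/2$. Along any sequence of such equilibria with
$N\to\infty$, the limit inferior of the error is at least $\cE(R)$. Moreover,
\[
\bigl|\cE(R)-(1/2-\kappa R)\bigr|\le2R^3.
\]
\end{enumerate}
\end{theorem}

For $R\le1/2$ and large $N$, the efforts drawn from $F^*$ approach a Poisson
process of intensity $dx/x$ on $(0,R]$. Formula~\eqref{eq:E} is the error of
that limiting committee.

The theorem is the relevant constraint for anonymous rules. On any finite grid
of efforts, an anonymous rule with sincere voting induces a finite symmetric
game, which has a symmetric equilibrium~\cite{Nash}. Since the proof uses
only~\eqref{eq:pc}, the bounds also apply to that equilibrium whenever the grid
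contains zero.

\section{Leader Sharing Rule (LSR)}\label{sec:lsr}

Let $L$ be the set of \emph{leaders}, the identities of largest positive weight.
Let $C_i$ be the set of identities that vote as $i$ does, including $i$. For
$\varepsilon\in[0,1)$, the rule LSR$_\varepsilon$ pays
\begin{equation}\label{eq:lsr}
f_i=B\Bigl[(1-\varepsilon)\,\ell_i+\varepsilon\,w_i\sum_{j\in C_i}w_j\Bigr],
\qquad
\ell_i=
\begin{cases}
|L\cap C_i|/|L|^2,&i\in L,\\
0,&i\notin L.
\end{cases}
\end{equation}
We call the first term the \emph{prize} and the second the \emph{bonus}, and we
write LSR for LSR$_0$. A sole leader takes the whole prize. Tied leaders share
it and forfeit part of it if they disagree. LSR does not depend on $N$, $a$,
$\mu$, or the tally.

\begin{proposition}[Identity splitting and voting incentives]\label{prop:voting}
\begin{enumerate}
\item LSR$_\varepsilon$ is feasible and Sybil-proof.
\item For every prior, LSR satisfies SVIC at every effort profile. SVIC is
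strict for the leaders whenever there are at least two of them.
\item If $\mu=1/2$ and $\varepsilon>0$, then LSR$_\varepsilon$ satisfies SVIC at
every effort profile. SVIC is strict for all DReps with positive effort
whenever there are at least two of them.
\end{enumerate}
\end{proposition}

The neutral prior in part~3 cannot be dropped. By~\cite[Theorem~1]{BS}, no rule
is strict at all positive effort profiles when $\mu\ne1/2$. Sincere votes do not
react to how others divide their weight, so part~1 implies that no DRep gains
by splitting in a sincere equilibrium. From now on each DRep uses one identity.

\begin{proposition}[The benchmark is an equilibrium]\label{prop:symmetric}
For every $N$, $R$, and $\mu$, independent efforts drawn from $F^*$ form a
sincere equilibrium of LSR.
\end{proposition}

\subsection{Analysis}

By the \emph{all-pay auction} we mean the game in which each DRep pays her bid
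$x_i\in[0,1/2]$ and the highest bidders share a prize $R$ equally. The effort
game under LSR differs from it only at ties below $1/2$.

\begin{lemma}[Reduction to the all-pay auction]\label{lem:reduction}
Fix $N$ and $R$. The efforts in every sincere equilibrium of LSR form an
equilibrium of the all-pay auction. So does every weak limit of the efforts in
sincere equilibria of LSR$_\varepsilon$ as $\varepsilon\to0$.
\end{lemma}

The Blackwell comparison of Theorem~\ref{thm:limit} cannot bound the error in
all these equilibria. For $R<1/2$, one equilibrium has only two active DReps.
Its likelihood ratios are bounded, while those of the Poisson limit are not, so
it does not dominate that limit. At a neutral prior, however, $\err^*$ is an
integral of $\prod_i\E\rho_\tau(x_i)$ against a positive weight. We compare the
integrands.

\begin{lemma}[Comparison with the Poisson limit]\label{lem:comparison}
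Let $R\le1/2$. For every $N\ge2$, every equilibrium of the all-pay auction, and
every $\tau>0$,
\[
\prod_{i=1}^N\E\rho_\tau(x_i)\le
\exp\left(-\int_0^R\frac{1-\rho_\tau(x)}{x}\,dx\right).
\]
\end{lemma}

\begin{theorem}[Accuracy in every sincere equilibrium]\label{thm:all}
Let $\mu=1/2$ and $N\ge2$. Every sincere equilibrium of LSR has the following
properties.
\begin{enumerate}
\item If $R\le1/2$, then $\err^*\le\cE(R)$ and $\err^W\le\cE(R)+4R^3$.
\item For every $R$, $\err^L\le(e/4)e^{-2R}$.
\item For every $R$, $\err^W\le\frac12-\frac14\min\{R,\frac14\}$.
\end{enumerate}
\end{theorem}

The first bound in part~1 equals the lower bound of Theorem~\ref{thm:limit}.
Part~2 is within a factor $e/2<1.36$ of the large-committee lower bound at
every budget. Part~3 shows that weighted majority keeps a positive advantage at
every budget, however many DReps register.

\paragraph{Illustration.}
The examples in~\cite{BS} take $R=1.2$ and $\mu=1/2$. With $2001$ DReps, their
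Theorem~2 bounds the success probability of every pure symmetric equilibrium by
$0.522$. Under LSR with the leader tally, every sincere equilibrium succeeds
with probability above $0.938$, at this or any other committee size.

\subsection{Large Budgets and Optimal Guarantees}

For large budgets, weighted majority attains the lower bound, including its
leading constant, under every prior.

\begin{theorem}[Large budgets]\label{thm:large}
Fix $\mu\in(0,1)$. Suppose that $\varepsilon=0$, or that $\mu=1/2$ and
$\varepsilon\le R^{-3}$. As $R\to\infty$, every sincere equilibrium of
LSR$_\varepsilon$ satisfies
\[
\err^W\le(1+o(1))\min\{\mu,1-\mu\}\,e^{-2R},
\]
uniformly over committee sizes and equilibria.
\end{theorem}

Paying only the leaders need not concentrate power in one DRep. With $R$ large
and $N$ much larger, the symmetric equilibrium has about $2R$ fully informed
leaders of equal weight.

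Define the \emph{worst-case error} of a rule as the supremum of its error over
all $N\ge2$ and all sincere equilibria. Let $\mathcal F$ be the class of
feasible rules that have a symmetric sincere equilibrium for infinitely many
$N$. Rules in $\mathcal F$ may observe efforts and need not be Sybil-proof.

\begin{corollary}[Optimal worst-case error]\label{cor:design}
\begin{enumerate}
\item For $\mu=1/2$, $R\le1/2$, and the log-odds tally, the least worst-case
error in $\mathcal F$ is exactly $\cE(R)$, and LSR attains it.
\item For $\mu=1/2$ and weighted majority, the infimum over $\mathcal F$ and the
worst-case error of LSR are both $1/2-\kappa R+O(R^3)$ as $R\to0$.
\item For every $\mu$ and weighted majority, both are
$(1+o(1))\min\{\mu,1-\mu\}e^{-2R}$ as $R\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Strict Voting Incentives}

For $R\le1/2$, LSR almost surely has a sole leader, so sincerity on the
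equilibrium path rests on indifference. The bonus makes it strict whenever two
DReps exert effort, at an arbitrarily small loss of accuracy.

\begin{proposition}[Equilibria with a bonus]\label{prop:strict}
Let $\mu=1/2$, and fix $N$ and $R$. For each $\varepsilon\in(0,1)$,
LSR$_\varepsilon$ has a symmetric sincere equilibrium. For each $\delta>0$ and
all sufficiently small $\varepsilon$, every sincere equilibrium of
LSR$_\varepsilon$ satisfies the bounds of Theorem~\ref{thm:all} up to an
additive $\delta$.
\end{proposition}

Here the permissible $\varepsilon$ may depend on $N$. In
Theorem~\ref{thm:large} it does not.

\section{Conclusion and Discussion}\label{sec:conclusion}

A fixed budget can sustain informed decisions in an arbitrarily large open
committee, and the reward rule need not know who controls which identity.
Accuracy vanishes in~\cite{BS} because efforts are equal. A contest for the
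largest weight makes efforts unequal without appointing anyone. In the regimes
of Corollary~\ref{cor:design}, no rule with symmetric sincere equilibria offers
a better guarantee, exactly or to leading order as stated there.

We have not found the exact optimum for $R>1/2$, nor under weighted majority at
a fixed budget. Our results use identical DReps and linear costs, and strongly
convex costs can favor spreading effort more widely~\cite{BLMP}. LSR resists
splitting but not collusion, since DReps could jointly agree to compete less.
Finally, our guarantees remove the need to select among effort equilibria, but
selection of the sincere voting equilibrium remains an assumption.

\begin{thebibliography}{99}
\bibitem{BKV} Baye, M.R., Kovenock, D., de Vries, C.G.: The all-pay auction with
complete information. Economic Theory \textbf{8}, 291--305 (1996)
\bibitem{BS} Beccuti, J., Schneider, M.: Rewarding informed voting in PoS
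governance. arXiv:2610.07959 (2026)
\bibitem{BVBL} Bennett, A., Vander Vos, P., Belenkiy, M., Le, D.V.: Concave is
the new linear: Sybil attacks collapse anti-plutocratic DAO voting.
arXiv:2605.18990 (2026)
\bibitem{BLMP} Birmpas, G., Lazos, P., Markakis, E., Penna, P.: Reward schemes
and committee sizes in proof of stake governance. arXiv:2406.10525 (2024)
\bibitem{Bor} Border, K.C.: Implementation of reduced form auctions: a geometric
approach. Econometrica \textbf{59}, 1175--1187 (1991)
\bibitem{CHS} Chawla, S., Hartline, J.D., Sivan, B.: Optimal crowdsourcing
contests. Games and Economic Behavior \textbf{113}, 80--96 (2019)
\bibitem{CG} Che, Y.K., Gale, I.L.: Caps on political lobbying. American
Economic Review \textbf{88}, 643--651 (1998)
\bibitem{CPR} Chen, X., Papadimitriou, C., Roughgarden, T.: An axiomatic
approach to block rewards. In: Advances in Financial Technologies (2019)
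\bibitem{FNS} Fang, D., Noe, T., Strack, P.: Turning up the heat: the
discouraging effect of competition in contests. Journal of Political Economy
\textbf{128}, 1940--1975 (2020)
\bibitem{KMS} Kleiner, A., Moldovanu, B., Strack, P.: Extreme points and
majorization: economic applications. Econometrica \textbf{89}, 1557--1593 (2021)
\bibitem{KS} Koriyama, Y., Szentes, B.: A resurrection of the Condorcet jury
theorem. Theoretical Economics \textbf{4}, 227--252 (2009)
\bibitem{Muk} Mukhopadhaya, K.: Jury size and the free rider problem. Journal of
Law, Economics, and Organization \textbf{19}, 24--44 (2003)
\bibitem{Nash} Nash, J.: Non-cooperative games. Annals of Mathematics
\textbf{54}, 286--295 (1951)
\bibitem{PMSM} Pan, M., Mazorra, B., Schlegel, C., Mamageishvili, A.: On
Sybil-proof mechanisms. arXiv:2407.14485 (2024)
\bibitem{SS} Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer (2007)
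\bibitem{Sza} Szarek, S.J.: On the best constants in the Khinchin inequality.
Studia Mathematica \textbf{58}, 197--208 (1976)
\bibitem{WC} Waggoner, B., Chen, Y.: Output agreement mechanisms and common
knowledge. In: AAAI Conference on Human Computation and Crowdsourcing (2014)
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

\subsection{Two Expressions for the Error}

Throughout, $\xi_1,\dots,\xi_N$ are independent uniform signs, independent of
the efforts, and $Z=\sum_i\xi_ix_i$.

\begin{lemma}\label{lem:error}
Let $\mu=1/2$, let efforts be independent, and let votes be sincere.
\begin{enumerate}
\item No decision based on efforts and signals has error below $\err^*$, and
\[
\err^*=\frac1\pi\int_0^\infty\prod_i\E\rho_\tau(x_i)\,\frac{d\tau}{1+\tau^2}.
\]
\item If $\nu^2:=\sum_i\E x_i^2\le1/4$, then $1/2-\err^*$ and $1/2-\err^W$ both
lie within $2\nu^3$ of $\E|Z|$.
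\end{enumerate}
\end{lemma}

\begin{proof}
Fix the efforts and code signals as signs. Every DRep with positive effort
votes her signal. Relative to the uniform distribution, the signal vector has
density $P_\pm(\xi)=\prod_i(1\pm2x_i\xi_i)$ in the two states.

\textit{Part 1.} The least possible error is $\frac12\E_\xi\min\{P_+,P_-\}$. If
some $x_i=1/2$, this error and $\prod_i\rho_\tau(x_i)$ are both zero. Otherwise
it is attained by the sign of
\[
\Lambda=\tfrac12\ln(P_+/P_-)=\sum_i\xi_i\artanh(2x_i),
\]
and $\min\{P_+,P_-\}=e^{-|\Lambda|}\prod_i\sqrt{1-4x_i^2}$. Now use
\[
e^{-|\Lambda|}=\frac2\pi\int_0^\infty\frac{\cos(\tau\Lambda)}{1+\tau^2}\,d\tau,
\qquad
\E_\xi\cos(\tau\Lambda)=\prod_i\cos\bigl(\tau\artanh(2x_i)\bigr),
\]
and average over the independent efforts.

\textit{Part 2.} A tally that accepts with probability $(1+t(\xi))/2$ has error
$\frac12-\frac12\E[tD]$, where $D=(P_+-P_-)/2$. Expanding the products gives
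$D=2Z+H$, where $H$ is the sum of $\prod_{i\in S}2x_i\xi_i$ over sets $S$ of odd
size at least three. The log-odds tally gives $\frac12\E[tD]=\frac12\E|D|$, and
weighted majority has $t=\operatorname{sign}Z$. In both cases
$\frac12\E[tD]$ is within $\frac12\E|H|$ of $\E|Z|$. Put $q=4\nu^2\le1$. By
orthogonality and independence,
\[
\E H^2=\sum_S\prod_{i\in S}4\E x_i^2\le\sinh q-q\le q^3/4=16\nu^6 .
\]
Hence $\frac12\E|H|\le2\nu^3$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
\textit{Part 1.} Let $Q$ be the quantile function of the common effort
distribution, and write $x_i=Q(U_i)$ with independent uniform $U_i$. For
$p\in[0,1]$, inequality~\eqref{eq:pc} and feasibility give
\[
N\int_{1-p}^1Q(u)\,du
\le\E\sum_i\frac{f_i}{a}\mathbf 1\{U_i\ge1-p\}
\le R\bigl(1-(1-p)^N\bigr).
\]
Also $\int_{1-p}^1Q\le p/2$. The function $x^*$ in~\eqref{eq:star} is
nondecreasing, because for $0<p^*<1$,
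\[
R(1-p^*)^{N-1}<\frac{R\bigl(1-(1-p^*)^N\bigr)}{Np^*}=\frac12 .
\]
It attains the bound $p/2$ for $p\le p^*$ and the other bound for $p>p^*$. Thus
$\int_{1-p}^1Q\le\int_{1-p}^1x^*$ for every $p$. This is equivalent to
$\E\phi(Q(U))\le\E\phi(x^*(U))$ for every nondecreasing convex
$\phi$~\cite[Section~4.A]{SS}.

Given the efforts, the observer's optimal payoff is a sum, over signal vectors,
of maxima of functions that are affine in each $x_i$. It is therefore convex in
each $x_i$ on $[-1/2,1/2]$. It is even in $x_i$, since changing the sign only
relabels a signal, so it is nondecreasing on $[0,1/2]$. Replace the effort
distributions by $F^*$ one coordinate at a time.

\textit{Part 2.} A signal obtained with effort $x$ can be generated by reporting
the state with probability $2x$ and a fair coin otherwise. The event that all
signals are coins is independent of the state and has probability
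$(1-2\E x_1)^N\ge(1-2R/N)^N$. On that event, every decision errs with
probability at least $\min\{\mu,1-\mu\}$.

\textit{Part 3.} By part~1, the error is at least the value of $\err^*$ under
$F^*$. Here $F^*(z)=(z/R)^{1/(N-1)}$. With $h=1-\rho_\tau$,
\[
N\,\E h(x_1)=\frac N{N-1}\int_0^R\frac{h(z)}z\Bigl(\frac zR\Bigr)^{1/(N-1)}dz
\longrightarrow\int_0^R\frac{h(z)}z\,dz .
\]
Thus $(\E\rho_\tau(x_1))^N$ tends to the exponential in~\eqref{eq:E}. By
Lemma~\ref{lem:error} and dominated convergence, $\err^*\to\cE(R)$.

The same calculation gives $\E\cos(tZ/R)\to e^{-\operatorname{Cin}(t)}$. We have
\[
\frac{\E|Z|}R=\frac2\pi\int_0^\infty\frac{1-\E\cos(tZ/R)}{t^2}\,dt ,
\]
and the integrand is at most $\min\{1/2,2/t^2\}$ because $\E Z^2\le R^2$. Hence
$\E|Z|\to\kappa R$. Part~2 of Lemma~\ref{lem:error}, with $\nu\le R$, gives the
stated estimate.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:voting}}

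\begin{proof}
\textit{Part 1.} Payments are nonnegative. The sum of the $\ell_i$ is the sum of
the squared fractions of leaders on the two sides. The sum of the bonus factors
is the sum of the squared weights of the two sides. Both are at most one.

Identities of zero weight are irrelevant. Suppose a DRep divides weight $w$
among at least two identities of positive weight and casts weight $\alpha$ for
acceptance. Compare this with one identity that accepts with probability
$\alpha/w$. If one of her split identities is a leader, then the single identity
is the sole leader and receives the entire prize. If none is, splitting earns no
prize. Let $Y_1$ and $Y_0$ be the other identities' weights for and against. Her
total bonus factor after splitting is
\[
\alpha(\alpha+Y_1)+(w-\alpha)(w-\alpha+Y_0)
\le\frac\alpha w\,w(w+Y_1)+\frac{w-\alpha}w\,w(w+Y_0).
\]
The right side is her expected bonus factor under the lottery.

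\textit{Parts 2 and 3.} Given the weights, $f_i$ is a constant plus
$\sum_{j\ne i}c_{ij}\mathbf 1\{j\in C_i\}$, with $c_{ij}\ge0$. Let $\hat\mu$ be
$i$'s posterior. If $j$ votes her signal, then $i$ expects $j$ to accept with
probability $1/2+x_j(2\hat\mu-1)$. For $x_j>0$, the sincere vote therefore
maximizes the probability of agreeing with $j$, strictly when $\hat\mu\ne1/2$.

If $\varepsilon=0$, then $c_{ij}>0$ exactly when $i$ and $j$ are both leaders.
Leaders have equal effort. Either they all sincerely vote their signals, and the
preceding calculation applies, or they all sincerely cast the same constant
vote, and joining that vote is strictly optimal. All other DReps, and a sole
leader, are indifferent.

If $\mu=1/2$ and $\varepsilon>0$, then $c_{ij}>0$ exactly when $x_i,x_j>0$, and
every such $j$ votes her signal. The same calculation proves part~3.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:symmetric}}

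\begin{proof}
Proposition~\ref{prop:voting} covers the voting stage. DReps with effort $1/2$
know the state and agree, so they share the full prize. If $p^*=1$, effort $1/2$
yields $R/N-1/2\ge0$ and lower efforts earn no payment.

Suppose $p^*<1$. Effort $Ru^{N-1}$, with $u\le1-p^*$, wins with probability
$u^{N-1}$ and yields zero. Efforts strictly between $R(1-p^*)^{N-1}$ and $1/2$
yield less. Effort $1/2$ yields $R-1/2\le0$ if $p^*=0$, and otherwise yields
\[
\frac{R\bigl(1-(1-p^*)^N\bigr)}{Np^*}-\frac12=0 .
\]
Thus every effort in use is optimal.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Let $M_i$ be the largest effort of the DReps other than $i$, and let $K_i$ count
those among them who choose $1/2$. A tie below $1/2$ can be won by bidding
slightly more. The supremum of $i$'s payoffs in the all-pay auction is therefore
\[
V_i=\max\Bigl\{\sup_{0\le z\le1/2}\bigl[R\Pr(M_i<z)-z\bigr],\;
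R\,\E\frac1{1+K_i}-\frac12\Bigr\}.
\]
The functions $\mathbf 1\{M_i<z\}$ and $1/(1+K_i)$ are lower semicontinuous in
the efforts. Hence $V_i$ is lower semicontinuous under weak convergence.

In a sincere equilibrium of LSR$_\varepsilon$, DRep $i$ earns at least
$V_i-\varepsilon R$. By feasibility,
\[
\sum_iV_i\le R-\sum_i\E x_i+N\varepsilon R .
\]
For $\varepsilon=0$, and also at any weak limit as $\varepsilon\to0$, we obtain
$\sum_iV_i\le R-\sum_i\E x_i$. The right side is the sum of the payoffs in the
all-pay auction. No DRep's payoff there exceeds $V_i$, so each equals
$V_i$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comparison}}

\begin{proof}
Bids above $R$ yield a negative payoff, so for $R\le1/2$ an equilibrium remains
one when the bid cap is removed. By~\cite[Theorem~1]{BKV}, every equilibrium
with a common prize $R$ has the following form. All payoffs are zero. Two
bidders, say $1$ and $2$, use the same continuous distribution $F$ with support
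$[0,R]$. Bidder $i$ has distribution function $F(\max\{z,b_i\})$ on $[0,R]$, for
some $b_i\in[0,R]$, where $b_1=b_2=0$.

Let $k(z)=|\{i:b_i<z\}|$, which is nondecreasing and at least two for $z>0$.
Bidder $1$'s indifference gives $\prod_{i\ge2}F(\max\{z,b_i\})=z/R$. Away from
the points $b_i$, it follows that
\begin{equation}\label{eq:ode}
(k(z)-1)\,zF'(z)=F(z).
\end{equation}
Thus $F'\le F/z$, so $F/z$ is nonincreasing. By~\eqref{eq:ode}, $F'$ is
nonincreasing as well.

\paragraph{An integral for the product.}
Fix $\tau$, and write $\rho=\rho_\tau$ and $h=1-\rho\ge0$. Define
\[
A(z)=\int_z^R\rho\,dF,\qquad G(z)=F(z)+A(z),\qquad
\Gamma(z)=\prod_iG(\max\{b_i,z\}).
\]
Since $\rho(0)=1$, we have $\E\rho(x_i)=G(b_i)$, and the product to be bounded
is $\Gamma(0)$. The function $G$ is nondecreasing, with $G'=hF'$ and $G(R)=1$.
By~\eqref{eq:ode}, $k(u)\,uF'(u)=F(u)+uF'(u)$. Whenever $G(z)>0$, therefore,
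\begin{equation}\label{eq:log}
-\ln\Gamma(z)=\int_z^R\frac{khF'}{G}\,du
=\int_z^R\frac{h(u)}u\cdot\frac{F(u)+uF'(u)}{F(u)+A(u)}\,du .
\end{equation}

\paragraph{Oscillation bounds.}
Parametrize effort by $u=\frac12\tanh s$, and put $\theta=\tau s$. Then
$\rho=\sech s\cos\theta$ and $\rho\,dF=g(s)\cos(\tau s)\,ds$, where
\[
g(s)=\tfrac12F'(u)\sech^3s
\]
and $g=0$ for $u>R$. This function is nonnegative and nonincreasing. The second
mean value theorem gives
\begin{equation}\label{eq:osc}
-\frac{g(s)(1+\sin\theta)}\tau\le A(u)\le\frac{g(s)(1-\sin\theta)}\tau .
\end{equation}
Let $z_1$ and $z_3$ be the efforts at which $\theta=\pi/2$ and $\theta=3\pi/2$,
each replaced by $R$ if it exceeds $R$. By~\eqref{eq:osc} and $A(R)=0$,
\[
A(z_1)\le0,\qquad A(z_3)\ge0 .
\]
For $\theta\ge\pi/2$ we have $1-\sin\theta\le\theta$. Since
$s\sech^3s\le\tanh s$, it follows that
\begin{equation}\label{eq:upper}
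A(u)\le s\,g(s)\le uF'(u)\qquad\text{for }z_1<u<R .
\end{equation}
On this range, the last fraction in~\eqref{eq:log} is at least one wherever
$G>0$.

\paragraph{Case 1: $G(0)>0$.}
Formula~\eqref{eq:log} applies at $z=0$, and~\eqref{eq:upper} handles the range
above $z_1$. On $[0,z_1]$ we have $0<G\le G(z_1)\le F(z_1)$. It is thus enough
to prove that
\begin{equation}\label{eq:lower}
\int_0^{z_1}\frac{h(u)}u\bigl[F(u)+uF'(u)-F(z_1)\bigr]\,du\ge0 .
\end{equation}
We have $h(u)/u=2(\cosh s-\cos\theta)/\sinh s$. For $0\le\theta\le\pi/2$, its
derivative in $s$ has the sign of
\[
\tau\sin\theta\sinh s+\cos\theta\cosh s-1\ge\theta\sin\theta+\cos\theta-1\ge0 .
\]
So $h(u)/u$ is nondecreasing on $(0,z_1]$. The bracket in~\eqref{eq:lower} is
the derivative of $u(F(u)-F(z_1))$, which is nonpositive and vanishes at both
endpoints. Integration by parts proves~\eqref{eq:lower}.

\paragraph{Case 2: $G(0)\le0$.}
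Here $G(z_3)\ge F(z_3)>0$, so~\eqref{eq:log} and~\eqref{eq:upper} give
\[
\Gamma(z_3)\le\exp\left(-\int_{z_3}^R\frac{h(u)}u\,du\right).
\]
Note that $\sin v\ge-v/4$ for $v\ge0$. This is immediate outside $[\pi,4]$, and
inside it follows from $\sin v\ge\pi-v$. The restriction of $g$ to $u\le z_3$ is
a nonnegative mixture of indicators of intervals that start at zero. Its
integral is at most $F(z_3)$. Hence
\[
G(0)=\int_0^{z_3}\rho\,dF+A(z_3)\ge-\frac{F(z_3)}4\ge-\frac{G(z_3)}4 .
\]
Since $G$ is nondecreasing, $|G(b_i)|\le G(z_3)$ for every $b_i\le z_3$. Bidders
$1$ and $2$ each contribute a further factor of at most $1/4$. Thus
$|\Gamma(0)|\le\Gamma(z_3)/16$.

Finally, $h\le(1-\sqrt{1-4u^2})+(1-\cos\theta)$, and
$du/u=ds/(\sinh s\cosh s)\le d\theta/\theta$. Consequently,
\[
\int_0^{z_3}\frac{h(u)}u\,du\le(1-\ln2)+\operatorname{Cin}(3\pi/2)
<0.31+2.41<\ln16 .
\]
For the numerical bound, the alternating series gives
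$\operatorname{Cin}(\pi)\le\pi^2/4-\pi^4/96+\pi^6/4320<1.68$, and the integral
over $[\pi,3\pi/2]$ is at most $\ln(3/2)+1/\pi<0.73$. Combining the bounds
proves the lemma.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
By Lemma~\ref{lem:reduction}, the efforts form an equilibrium of the all-pay
auction.

\textit{Part 1.} Lemma~\ref{lem:comparison} and part~1 of
Lemma~\ref{lem:error} give $\err^*\le\cE(R)$. By~\eqref{eq:pc},
$\sum_i\E x_i^2\le R^2$. Part~2 of Lemma~\ref{lem:error} then gives
$\err^W\le\err^*+4R^3$.

\paragraph{The largest effort.}
Let $M=\max_ix_i$, $p_i=\Pr(x_i=1/2)$, and $P_i=\prod_{j\ne i}(1-p_j)$. Put
$\psi(P)=\int_0^1P^t\,dt$, which equals $(1-P)/\ln(1/P)$ for $0<P<1$. Since
$1-pt\ge(1-p)^t$ for $0<t\le1$,
\begin{equation}\label{eq:cap}
\E\frac1{1+K_i}=\int_0^1\prod_{j\ne i}(1-p_jt)\,dt\ge\psi(P_i).
\end{equation}
We claim that some $P\in[0,1]$ satisfies
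\begin{equation}\label{eq:max}
R\psi(P)\le\frac12,\qquad
\Pr(M<z)\le\min\{z/R,P\}\quad\text{for }0\le z\le\frac12 .
\end{equation}
If some $p_i=1$, take $P=0$. Otherwise, let $m<1/2$ be the smallest point in the
support of any bidder, and suppose all payoffs are positive. A bidder whose
support contains $m$ earns her payoff at bids arbitrarily close to $m$, so every
other bidder has an atom at $m$. Applying this to another bidder shows that she
has an atom there too. All bidders then tie at $m$ with positive probability,
and a slightly higher bid is strictly better than $m$. This is a contradiction.
Some bidder $i$ therefore has payoff zero. Her deviations to $z$ and to $1/2$
give~\eqref{eq:max} with $P=P_i$.

\textit{Part 2.} Put $r=RP$. Since $P\le\psi(P)$, we have $r\le1/2$. The first
inequality in~\eqref{eq:max} also gives $P\le e^{-2R+2r}$. Hence
\[
\err^L=\frac12-\E M=\int_0^{1/2}\Pr(M<z)\,dz\le\frac{P(1-r)}2
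\le\frac{(1-r)e^{2r}}2\,e^{-2R}.
\]
The function $(1-r)e^{2r}$ has maximum $e/2$, attained at $r=1/2$.

\textit{Part 3.} Fix a nonzero effort profile. Scaling all efforts down by a
common factor preserves the weights and lowers every signal's precision, so it
cannot lower the error of weighted majority. Scale the profile until its
Euclidean norm is $\nu=\min\{M,1/4\}$. The sharp Khinchin
inequality~\cite{Sza} gives $\E|Z|\ge\nu/\sqrt2$. By Lemma~\ref{lem:error}, the
error is at most $1/2-\nu/\sqrt2+2\nu^3\le1/2-\nu/2$. At the zero profile the
error is $1/2$. Averaging, and using~\eqref{eq:max} with $t=\min\{R,1/4\}$,
\[
\frac12-\err^W\ge\frac12\,\E\min\{M,1/4\}
\ge\frac12\int_0^t\Bigl(1-\frac zR\Bigr)dz\ge\frac t4 .
\]
This proves the last bound.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}

\begin{proof}
Keep the notation $p_i$, $P_i$, and $\psi$, and put $R'=(1-\varepsilon)R$. All
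estimates below are uniform in $N$ and in the equilibrium. If every $p_i=1$, the
error is zero, so assume otherwise.

\paragraph{A fully informed DRep is almost always present.}
For large $R$, every $P_i$ is below $0.9$. Otherwise $i$ could earn at least
$0.9R'-1/2$ by choosing $1/2$, and any other DRep could earn at least
$0.45R'-1/2$ in the same way. Their equilibrium payoffs would sum to more than
$R$, although all payoffs are nonnegative and sum to at most $R$.

Suppose $p_i<1$. An effort below $1/2$ yields at most $R'P_i+\varepsilon R$.
By~\eqref{eq:cap}, effort $1/2$ yields at least $R'\psi(P_i)-1/2$. If
$P_i=e^{-\lambda}>0$, it follows that
\[
\frac{1-(1+\lambda)e^{-\lambda}}\lambda=\psi(P_i)-P_i
\le\frac{1/2+\varepsilon R}{R'}=\frac1{2R}+O(R^{-3}).
\]
Since $P_i<0.9$, the numerator on the left is bounded away from zero. Thus
$\lambda\ge cR$ for a constant $c>0$. The numerator is then $1-o(1/R)$, and so
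$\lambda\ge2R-o(1)$. We conclude that
\begin{equation}\label{eq:absent}
\Pr(M<1/2)\le P_i\le(1+o(1))e^{-2R}\qquad\text{whenever }p_i<1 .
\end{equation}

\paragraph{The remaining DReps have little weight.}
Let $Y=\sum_ix_i\mathbf 1\{x_i<1/2\}$ and $b=2R^{-2}$. By~\eqref{eq:pc}
and~\eqref{eq:absent}, for large $R$ each nonzero summand is almost surely at
most $R'P_i+\varepsilon R\le b$. A DRep with effort below $1/2$ can receive the
prize only when $M<1/2$. Hence~\eqref{eq:pc} also gives
\[
\E Y\le R'\Pr(M<1/2)+\varepsilon R\le b .
\]
The summands are independent, and $e^y\le1+2y$ on $[0,1]$. Therefore
$\E e^{Y/b}\le e^2$, and
\[
\Pr(Y\ge1/2)\le e^{2-R^2/4}=o(e^{-2R}).
\]

\paragraph{The decision.}
If $M=1/2$ and $Y<1/2$, the fully informed DReps hold a majority of the weight,
and the decision is correct. The event $M=0$ has probability zero, since
otherwise a very small effort would be strictly better than zero effort.

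Suppose $0<M<1/2$. If $\mu=1/2$, the conditional error is at most $1/2$, as shown
in the proof of Theorem~\ref{thm:all}. If $\mu\ne1/2$, then $M\le b<|\mu-1/2|$
for large $R$. Everyone sincerely votes for the alternative favored by the
prior, and the conditional error is $\min\{\mu,1-\mu\}$. In either case,
\[
\err^W\le\min\{\mu,1-\mu\}\Pr(M<1/2)+\Pr(Y\ge1/2),
\]
and~\eqref{eq:absent} completes the proof.\qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:design}}

\begin{proof}
LSR belongs to $\mathcal F$ by Proposition~\ref{prop:symmetric}. For any rule in
$\mathcal F$, the lower bounds follow from Theorem~\ref{thm:limit} by letting
$N\to\infty$ along its symmetric equilibria. The upper bounds for LSR are
part~1 of Theorem~\ref{thm:all} and Theorem~\ref{thm:large}.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:strict}}

\begin{proof}
\textit{Existence.} Under sincere voting, $i$'s expected bonus factor is
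\[
\beta_i(\mathbf x)
=w_i\Bigl(w_i+\sum_{j\ne i}w_j\bigl(\tfrac12+2x_ix_j\bigr)\Bigr).
\]
It is continuous at every nonzero profile. Let $\bar\beta=\sum_i\beta_i\le1$ at
those profiles, and set $\bar\beta(\mathbf 0)=1$. Then $\bar\beta$ is upper
semicontinuous.

Restrict efforts to finite grids that contain $0$ and $1/2$ and whose mesh tends
to zero. Each restricted game has a symmetric equilibrium~\cite{Nash}. Along a
subsequence, the effort distributions converge weakly to some $F$. The limit
superior of their equilibrium payoffs is at most
\[
\Pi=\frac RN\bigl(1-\varepsilon+\varepsilon\,\E\bar\beta\bigr)-\E x_1 ,
\]
where the expectations are taken under independent draws from $F$.

For $z>0$, let $\pi^-(z)$ be the payoff of effort $z$ against $F$ when ties below
$1/2$ are counted as losing the prize. For $z<1/2$ this expression is jointly
lower semicontinuous in $z$ and the opponents' distribution. At $z=1/2$ it is
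lower semicontinuous in that distribution. The equilibrium inequalities on the
grids thus give $\pi^-(z)\le\Pi$ for every $z\in(0,1/2]$.

Let $\pi^+(z)$ be the right limit of $\pi^-$ for $z<1/2$, and put
$\pi^+(1/2)=\pi^-(1/2)$. Then $\pi^+\le\Pi$, and $\pi^+$ is at least the true
payoff. It counts each tie below $1/2$ as an outright win, and it awards the
full bonus at the zero profile. Summing over the DReps gives
\[
N\int\pi^+\,dF\ge N\Pi+(1-\varepsilon)R\,
\Pr(\text{the largest effort is tied and below }1/2).
\]
That probability must therefore be zero, which also excludes the zero profile.
The true payoff of $F$ against itself is then $\Pi$, and no deviation yields
more. Proposition~\ref{prop:voting} covers the voting stage.

\textit{Accuracy.} Suppose one of the bounds fails by more than $\delta$ along a
sequence of sincere equilibria with $\varepsilon\to0$. A subsequence converges
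weakly, and by Lemma~\ref{lem:reduction} its limit is an equilibrium of the
all-pay auction. For every such equilibrium, the proof of
Theorem~\ref{thm:all} bounds $\E M$, $\E\min\{M,1/4\}$, and, when $R\le1/2$,
$\err^*$. Each is the expectation of a continuous function of the efforts, so
these quantities converge along the subsequence. The relations
\[
\err^L=\tfrac12-\E M,\qquad
\err^W\le\tfrac12-\tfrac12\E\min\{M,1/4\},
\]
and $\err^W\le\err^*+4R^3$ for $R\le1/2$, hold in every sincere equilibrium of a
feasible rule. The failure by $\delta$ is therefore impossible.\qed
\end{proof}

\end{document}
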